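# Capacity of the Gaussian Channel with Two-sided State Information and Arbitrarily Input-Dependent Noise at Effective SNR at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the channel $Y=X+S_1+S_2+Z$, where the transmitter knows $S_1$ non-causally and the receiver knows $S_2$. The states and the noise are i.i.d. and jointly Gaussian. When $X\to(S_1,S_2)\to Z$ is a Markov chain, the capacity is known to be $\frac12\log(1+\Gamma)$, where $\Gamma$ is an effective signal-to-noise ratio. We remove the Markov chain: the noise keeps its exact Gaussian law, but a code must work however the noise depends on the input. We prove that the capacity is then exactly $\frac12\log\Gamma$ for $\Gamma\ge4$, and we determine it within a factor $1.13$ for $\Gamma<4$. The converse rests on a new inequality: any random vector in $\mathbb R^n$ of average power at most $p$, where $p\ge4$, can be coupled with a standard Gaussian vector $W$ so that $I(X;X+W)\le\frac n2\log p$. The same inequality shows that unscaled lattice decoding cannot exceed $\frac12\log\mathrm{SNR}$ when $\mathrm{SNR}\ge4$. It also shows that the uniform and total-variation mixing times of Brownian motion on any flat torus are within a factor 10 of each other, which answers a question of Saloff-Coste.

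## I. Introduction

Gel'fand and Pinsker [2] found the capacity of a channel whose state is known in advance to the transmitter. Costa [3] solved the additive Gaussian case, and Cover and Chiang [4] allowed correlated states at both ends. Anzabi-Nezhad, Hodtani and Molavi Kakhki [1] posed a Gaussian version of the two-sided problem in which the input, both states and the noise may all be dependent. They found its capacity when $X\to(S_1,S_2)\to Z$ is a Markov chain, and gave no converse otherwise.

### Motivations

*First motivation.* The channel of [1] is specified by the Gaussian law of the states and the noise, together with a covariance matrix. Under the Markov chain, these data determine a transition law. Without it, they describe a family of joint laws, and a guaranteed rate must serve the whole family. The question is basic even without states: what remains of Shannon's formula if the noise is white and Gaussian but need not be independent of the signal?

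*Second motivation.* In [1], side information that depends on the noise is called *re-cognition* of the noise and is measured by $I(S_1S_2;Z)$. We want to know whether this quantity still determines the value of side information once the Markov chain is removed.

### Our Work

Let $P$ and $N$ be the input and noise powers, and let $\rho$ be the prescribed correlation coefficient of $X$ and $S_1$. Put
$$
\Gamma=\frac{P(1-\rho^2)}{N}\,e^{2I(S_1S_2;Z)}. \tag{1}
$$
For $\Gamma\ge4$, we prove that the capacity under arbitrary input-noise dependence is
$$
C=\frac12\log\frac{P(1-\rho^2)}N+I(S_1S_2;Z). \tag{2}
$$
Some restriction on $\Gamma$ is necessary, since we also show that (2) is false for $\Gamma<e$.

The main difficulty is the converse. For every code, we must construct noise that is *exactly* white Gaussian and holds the rate down to (2). We do so by cutting the input into three increments of a Brownian bridge. One increment is turned into the noise, and another is revealed to the receiver. Exchangeability of the increments shows that non-Gaussianity of the input costs the code at least as much as it gains.

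### Paper Organization

Section II reviews earlier work and states the results we use. Section III defines the channel and proves the capacity theorem from a lower and an upper bound. Section IV gives interpretations and applications. Section V concludes, and the Appendix proves the lemmas.

Logarithms are natural. We write $\gamma_t=\mathcal N(0,tI_n)$ and $\gamma=\gamma_1$, and $|\cdot|$ is the Euclidean norm.

## II. A Review of Related Work

### A. The theorem under the Markov chain

The capacity found in [1] is $\frac12\log(1+\Gamma)$. That paper also evaluates the Cover–Chiang expression for a jointly Gaussian $(X,S_1,S_2,Z)$ without the Markov chain. If $\varrho$ is the partial correlation of $X$ and $Z$ given the states, the resulting rate can be written as
$$
R_G=\frac12\log\left(\Gamma+\frac{(1+\varrho\sqrt\Gamma)^2}{1-\varrho^2}\right). \tag{3}
$$
This is Costa's rate for one particular linear transition law.

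### B. Noise that depends on the input

Médard [5] studied jammers correlated with the input. Related random-coding results concern uncorrelated noise [6], watermarking attacks [7] and individual channels [8]. These works do not fix the law of the noise. A jammer limited only in power may subtract a multiple of the codeword and add independent noise. The result is exactly Gaussian only if the input is Gaussian, so this attack gives no converse for our problem.

### C. Lattice decoding

The rate $\frac12\log\mathrm{SNR}$ is the classical rate of lattice decoding [9]–[11]. Erez and Zamir [12] reached $\frac12\log(1+\mathrm{SNR})$ by scaling the output before decoding. Our lower bound adapts Loeliger's averaging argument [11] and lattice binning [13]. The feature we need is that each error event involves either the message or the noise, but never both.

### D. Two results used in the converse

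**T.1 (Talagrand [14]).** Let $V\sim\mu$ with $D(\mu\|\gamma)<\infty$. Let $F_i$ be the conditional distribution function of $V_i$ given $V^{i-1}$, and let $\Phi$ be the standard normal distribution function. Define $T_i(v)=\Phi^{-1}(F_i(v_i\mid v^{i-1}))$. Then $T(V)\sim\gamma$ and
$$
E|V-T(V)|^2\le2D(\mu\|\gamma).
$$
This is Talagrand's one-dimensional inequality for the monotone map, summed by the chain rule.

**T.2 (Duncan's theorem and the innovation theorem [15], [16]).** Let $E|X|^2<\infty$, and let $B$ be a Brownian motion independent of $(X,S)$. Let $\mathcal F_t$ be generated by $S$ and $(rX+B_r)_{r\le t}$. Put $\hat X_t=E[X\mid\mathcal F_t]$ and $m(t)=E|X-\hat X_t|^2$. Then $I(X;\mathcal F_t\mid S)=\frac12\int_0^tm$, and
$$
\hat B_t=B_t+\int_0^t(X-\hat X_r)\,dr
$$
is an $(\mathcal F_t)$-Brownian motion.

Talagrand's inequality was used in converses by Polyanskiy and Wu [17], and for channels with state by Yang, Liang, Shamai and Poor [18]. The bridge process we use is Föllmer's; see Lehec [19] for its role in entropy inequalities.

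## III. Capacity Theorem for Arbitrarily Input-Dependent Noise

### A. Definition of the Channel

**D.1.** The triples $(S_{1i},S_{2i},Z_i)$ are i.i.d., zero-mean and jointly Gaussian, with nonsingular covariance and variances $Q_1,Q_2,N$. The output is $Y^n=X^n+S_1^n+S_2^n+Z^n$.

**D.2.** The message $M$ is uniform on $\{1,\dots,\lceil e^{nR}\rceil\}$ and independent of $(S_1^n,S_2^n)$. The encoder computes $X^n$ from $(M,S_1^n)$. The decoder computes $\hat M$ from $(Y^n,S_2^n)$.

**D.3.** A number $\rho\in(-1,1)$ is fixed. For some $\sigma_X^2\le P$, the sequence of codes satisfies
$$
\tfrac1nE|X^n|^2\to\sigma_X^2,\qquad \tfrac1nE\langle X^n,S_1^n\rangle\to\rho\,\sigma_X\sqrt{Q_1}.
$$

**D.4.** A joint law of $(M,S_1^n,S_2^n,Z^n)$ is *admissible* if it satisfies D.1 and D.2. The error probability of a code is the supremum of $\Pr(\hat M\ne M)$ over all admissible laws.

The capacity $C$ is the supremum of the rates at which this error probability can tend to zero. Either state may be absent. If $S_1$ is absent, take $\rho=0$.

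Gaussian regression gives
$$
Z=b_1S_1+b_2S_2+W,\qquad \operatorname{Var}W=Ne^{-2I(S_1S_2;Z)}, \tag{4}
$$
with $W$ independent of the states. We scale all signals so that $\operatorname{Var}W=1$, and then $\Gamma=P(1-\rho^2)$. Admissibility says that $W^n\sim\gamma$ and that $M$ and $W^n$ are each independent of the states. It places no other restriction on how they depend on each other.

### B. The Capacity of the Channel

**Theorem.** *If $\Gamma\ge4$, the channel D.1–D.4 has capacity*
$$
C=\tfrac12\log\Gamma.
$$
*For every $\Gamma>0$, we have $\underline C\le C\le\overline C\le1.13\,\underline C$, where*
$$
\underline C=\begin{cases}\dfrac{\Gamma}{2e},&\Gamma\le e,\\[2mm] \frac12\log\Gamma,&\Gamma\ge e,\end{cases}
\qquad
\overline C=\begin{cases}\min\left\{\dfrac{\Gamma}{2(1+\sqrt2)},\ \dfrac12\log\dfrac4e+\dfrac\Gamma8\right\},&\Gamma\le4,\\[3mm] \frac12\log\Gamma,&\Gamma\ge4.\end{cases}
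$$

*Proof of Theorem.* We use two lemmas.

**Lemma 1 (lower bound).** *Every rate below $\underline C$ is achievable.*

The proof is in Appendix A.

**Lemma 2 (upper bound).** *For every sequence of codes of rate $R>\overline C$, there are admissible laws under which*
$$
\liminf_n\Pr(\hat M\ne M)\ge1-\overline C/R.
$$

The proof is in Appendix B.

The two bounds coincide for $\Gamma\ge4$. For $\Gamma\le e$, their ratio is at most $e/(1+\sqrt2)<1.13$. On $[e,4]$, the function $\frac12\log\frac4e+\frac\Gamma8-\frac12\log\Gamma$ is decreasing and less than $0.04$, while $\underline C\ge\frac12$. The ratio there is therefore below $1.08$. ∎

**Remark 1.** The proof of Lemma 2 also applies if both terminals know both states, the decoder knows the joint law, and the terminals share unlimited secret randomness.

**Remark 2.** For $\Gamma\ge4$, the noise in Lemma 2 depends causally on the input. Each $Z_i$ is a function of $X_1,\dots,X_i$, the state sequences and independent randomness.

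## IV. Interpretations and Numerical Results

### A. The value of re-cognition and of independence

**Corollary 1.** *For $\Gamma\ge4$, each additional nat of $I(S_1S_2;Z)$ adds exactly one nat to the capacity. For every $\Gamma>0$, the capacity is strictly below $\frac12\log(1+\Gamma)$. Moreover,*
$$
2(1+\sqrt2)\le\inf_{\Gamma>0}\frac\Gamma C\le2e.
$$

*Proof.* The first and last claims are read from the Theorem. For strictness, use the first term of $\overline C$ on $(0,1]$ and the second on $[1,4]$. By concavity of $\log(1+\Gamma)$, it suffices to compare at the endpoints. ∎

Under the Markov chain, the infimum above equals 2. Arbitrary dependence therefore raises the minimum energy per bit by between 3.8 and 4.4 dB. The table gives rates in bits per channel use.

| $\Gamma$ | 1 | $e$ | 4 | 10 | 100 |
|---|---|---|---|---|---|
| With the Markov chain | 0.500 | 0.947 | 1.161 | 1.730 | 3.329 |
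| $\overline C$ | 0.299 | 0.769 | 1 | 1.661 | 3.322 |
| $\underline C$ | 0.265 | 0.721 | 1 | 1.661 | 3.322 |

For $\Gamma\ge4$, the capacity equals the minimum of (3) over $\varrho$. One might hope to do better when the input-noise covariance is known, as it is in [1].

**Corollary 2.** *The Theorem remains true if admissible laws must also satisfy*
$$
E[Z^n\mid X^n,S_1^n,S_2^n]=E[Z^n\mid S_1^n,S_2^n].
$$
*All such laws have the same covariance matrix as the law under the Markov chain.*

*Proof.* Take the law from Lemma 2 and multiply $W^n$ by an independent fair sign. The new law is admissible and satisfies the condition. Its error probability is at least half of the original one. Lemma 1 is unaffected. ∎

Corollary 2 concerns covariances in expectation. It does not cover a constraint on the empirical correlation within each block.

### B. Packings, lattice decoding and a strong converse

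**Corollary 3.** *Let $p>4$, and let $B\subset\mathbb R^n$ be a Borel set with $\gamma(B)=e^{-\delta}>0$. Suppose that $\mathcal C$ lies in a ball of radius $\sqrt{np}$ and that the sets $x+B$, $x\in\mathcal C$, are disjoint. Then*
$$
\log|\mathcal C|\le\frac n2\log p+\sqrt{2n\delta}+\frac{3p-8}{p-4}\,\delta. \tag{5}
$$

*Proof.* Center the ball at the origin. The set $\mathcal C$ is finite by a volume argument, so let $X$ be uniform on it. Apply Lemma 3(b) of Appendix C with $\nu=\gamma(\cdot\mid B)$, for which $D(\nu\|\gamma)=\delta$. Disjointness gives $I(X;X+W)=\log|\mathcal C|$. Also,
$$
h(\nu)=\tfrac n2\log2\pi+\tfrac12E|W|^2-\delta.
$$
By T.1 and the triangle inequality, $E|W|^2\ge n-2\sqrt{2n\delta}$. Substitution gives (5). ∎

The usual volume argument gives the leading term $\frac n2\log(1+p)$.

Take $B$ to be the Voronoi cell of a lattice. Then $\gamma(B)$ is the success probability of unscaled lattice decoding on the ordinary Gaussian channel. Hence, for $\mathrm{SNR}\ge4$ and a per-codeword power constraint, no lattice exceeds the rate $\frac12\log\mathrm{SNR}$ of [9]–[11] with this decoder. At $\mathrm{SNR}=4$, let $p\downarrow4$.

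Corollary 3 also gives a strong converse for our channel when $\Gamma\ge4$, there are no states, and every codeword satisfies $|x_m|^2\le n\Gamma$. Consider a deterministic code with $L$ codewords and error probability $\epsilon<1$. Let $E_m$ be the set of noise vectors that cause an error for message $m$.

Form a bipartite network with messages of capacity $1/L$ on one side. On the other side, put the atoms generated by the sets $E_m$, with their Gaussian measures as capacities. Join $m$ to the atoms inside $E_m$. Every flow extends to an admissible law, so the maximum flow is at most $\epsilon$. A minimum cut then gives a set $\mathcal A$ of messages with
$$
1-|\mathcal A|/L+\gamma\Big(\bigcup_{m\in\mathcal A}E_m\Big)\le\epsilon.
$$
Apply (5) to the codewords of $\mathcal A$, with $B$ the complement of this union and $p$ slightly above $\Gamma$. It follows that $1-\epsilon$ decays exponentially at every rate above $\frac12\log\Gamma$.

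### C. Gaussian noise modulo a lattice

Let $\Lambda\subset\mathbb R^n$ be a full-rank lattice. Write $\bar\nu$ for the image of a law $\nu$ on $\mathbb R^n/\Lambda$, and $u$ for the uniform law there. Put $k_t=d\bar\gamma_t/du$. By Poisson summation, $\|k_t-1\|_\infty=k_t(0)-1$. This is the flatness factor of lattice coding [20].

Let $\tau_\infty$ be the first time at which $\|k_t-1\|_\infty\le\frac14$. Let $\tau_{\rm TV}$ be the first time at which $\frac12\|k_t-1\|_1\le\frac14$. Saloff-Coste [21] asked whether these mixing times are comparable up to a universal constant; see [22]. The best earlier bound we know is polylogarithmic in $n$ and follows from the reverse Minkowski theorem [22], [23].

**Corollary 4.** *For every full-rank lattice in every dimension and every $t>0$,*
$$
\log\|k_{4t}\|_\infty\le D(\bar\gamma_t\|u). \tag{6}
$$
*If $\epsilon=\frac12\|k_t-1\|_1$ and $p>4$, then*
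$$
\|k_{pt}\|_\infty\le(1-\epsilon)^{-(3p-8)/(p-4)}. \tag{7}
$$
*Consequently, $\tau_{\rm TV}\le\tau_\infty\le10\,\tau_{\rm TV}$.*

*Proof.* Scale so that $t=1$. Let $X\in\Lambda$ have probabilities proportional to $e^{-|x|^2/2p}$. Then
$$
H(X)=\frac{E|X|^2}{2p}+\frac n2\log2\pi p+\log k_p(0)-\log\det\Lambda.
$$
Couple $X$ in any way with $W\sim\nu$, where $D(\nu\|\gamma)<\infty$. Since $X+W$ determines $W\bmod\Lambda$,
$$
H(X\mid X+W)=H(W\mid X+W)\le H(W\mid W\bmod\Lambda)=h(\nu)-\log\det\Lambda+D(\bar\nu\|u).
$$
Subtract to get a lower bound on $I(X;X+W)$, and compare it with Lemma 3. Part (a), with $p=4$, gives (6). Part (b) gives
$$
\log k_p(0)\le D(\bar\nu\|u)+\frac{2(p-2)}{p-4}D(\nu\|\gamma).
$$
Choose $d\nu/d\gamma=\min\{1,1/k_1\}/(1-\epsilon)$. Then $d\bar\nu/du=\min\{k_1,1\}/(1-\epsilon)$, so both divergences are at most $-\log(1-\epsilon)$. This proves (7).

Finally, $\|k_{s+t}-1\|_\infty\le\|k_s-1\|_\infty\|k_t-1\|_1$ by convolution. At $t=\tau_{\rm TV}$, use (7) with $p=6$ and then this inequality four times:
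$$
\|k_{10t}-1\|_\infty\le\big((4/3)^5-1\big)\,2^{-4}<\tfrac14.
$$
The bound $\tau_{\rm TV}\le\tau_\infty$ is immediate. ∎

The constant 4 in (6) cannot be replaced by any $c<e$, because $\log k_{ct}(0)-D(\bar\gamma_t\|u)\to\frac n2\log(e/c)$ as $t\to0$.

## V. Conclusion

At effective SNR $\Gamma\ge4$, removing the Markov chain from the Gaussian two-sided channel changes its capacity from $\frac12\log(1+\Gamma)$ to exactly $\frac12\log\Gamma$. In that range, side information is worth exactly its mutual information with the noise.

Two questions remain open. For $\Gamma<4$ we have only bounds, and we conjecture that $C=\underline C$. We also do not know the capacity when the empirical input-noise correlation is fixed in every block.

## VI. Appendix

In the proofs, $X,Y,W,S_1,S_2$ denote vectors in $\mathbb R^n$.

### Appendix A. Proof of Lemma 1

Put $a=\rho\sqrt{P/Q_1}$ and $c=1+a+b_1$. The encoder sends $X=aS_1+X'$. By (4), the receiver can form
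$$
Y'=Y-(1+b_2)S_2=X'+cS_1+W.
$$
Property D.3 holds with $\sigma_X^2=P$ provided that
$$
\tfrac1nE|X'|^2\to\Gamma,\qquad \tfrac1nE\langle X',S_1\rangle\to0. \tag{8}
$$
First let $\Gamma>1$ and $0<R<\frac12\log\Gamma$. Choose $r>1$ and $\eta>0$ with $R+\frac12\log r+2\eta=\frac12\log\Gamma$. Put $L=\lceil e^{nR}\rceil$.

*Counting grid points.* Let $G=n^{-1}\mathbb Z^n$, and let $v_n$ be $n^n$ times the volume of a ball of radius $\sqrt n$. The cubes centered at the points of $G$ have half-diagonal $1/(2\sqrt n)$. Hence any ball of radius $\sqrt{nr}$ contains at most $2v_nr^{n/2}$ points of $G$.

For $s\ne0$, define
$$
\mathcal T(s)=\{x:\ n\Gamma-\sqrt n\le|x|^2\le n\Gamma,\ \ |\langle x,s\rangle|\le n^{1/4}|s|\}.
$$
Shrinking the ball of radius $\sqrt{n\Gamma}$ by $1/(2\sqrt n)$ keeps at least half of its volume. Imposing the other two conditions with the same margin removes a vanishing fraction; for the last condition, use Chebyshev's inequality. So, for large $n$, every translate of $\mathcal T(s)$ contains at least $\frac13v_n\Gamma^{n/2}$ points of $G$.

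*The code.* Choose a prime $q$ between $v_n\Gamma^{n/2}e^{-n\eta}$ and twice that number. Draw $g\in\mathbb Z_q^n$ and $d\in\mathbb Z_q$ uniformly and independently. Give each $y\in G$ the label
$$
\sigma(y)=\langle g,ny\rangle+d\pmod q.
$$
Since $q$ grows faster than any polynomial, two distinct grid points within distance $2\sqrt{n\Gamma}$ have independent uniform labels.

The encoder picks the lexicographically first $y\in G\cap(cS_1+\mathcal T(S_1))$ with $\sigma(y)=M$, and sets $X'=y-cS_1$. If there is no such point, it sets $X'=0$. The decoder looks for a grid point within distance $\sqrt{nr}$ of $Y'$ whose label lies in $\{1,\dots,L\}$, and outputs that label.

*Errors.* Let $\mathcal E_1$ be the event that the encoder finds no point. By pairwise independence and Chebyshev's inequality, its probability averaged over $(g,d)$ is at most $6e^{-n\eta}$.

Let $\mathcal E_2$ be the event that $|W|^2>nr$, or that some nonzero $v\in G$ satisfies
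$$
|W-v|^2\le nr\quad\text{and}\quad\langle g,nv\rangle\in\{-L,\dots,L\}\pmod q.
$$
Its averaged probability is at most $o(1)+2v_nr^{n/2}(2L+1)/q=o(1)$. Outside $\mathcal E_1\cup\mathcal E_2$, we have $Y'=y+W$, and $y$ is the decoder's only candidate.

Fix $(g,d)$ so that $\Pr(\mathcal E_1)+\Pr(\mathcal E_2)\to0$. The event $\mathcal E_1$ depends only on $(M,S_1)$, and $\mathcal E_2$ depends only on $W$. Their probabilities are therefore the same under every admissible law. The definition of $\mathcal T$ gives (8).

If $\Gamma<e$, use this code with power $e$ on $\lfloor n\Gamma/e\rfloor$ coordinates, keeping the same $a$. Set $X'=0$ on the other coordinates. Then (8) holds, and every rate below $\Gamma/(2e)$ is achieved. ∎

### Appendix B. Proof of Lemma 2

Let $S=(S_1,S_2)$ and $X'=X-(\rho\sigma_X/\sqrt{Q_1})S_1$. By D.3, $\limsup\frac1nE|X'|^2\le\Gamma$.

Suppose that $W$ is generated from $(X',S)$ and independent randomness, and that $W\sim\gamma$ conditionally on $S$. Then (4) defines an admissible law. Under this law,
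$$
I(M;Y,S)=I(M;Y\mid S)\le I(X';X'+W\mid S). \tag{9}
$$

For each $s$, apply Lemma 3(a), with $p=\max\{\Gamma,4\}$, to the law of $X'$ given $S=s$. The construction uses conditional distribution functions, so it is measurable in $s$. After averaging over $s$, the right side of (9) is at most
$$
n\left(\frac12\log\frac pe+\frac\Gamma{2p}\right)+o(n).
$$
Alternatively, Lemma 4 makes it at most $n\Gamma/(2(1+\sqrt2))+o(n)$.

With the appropriate one of these two choices, $I(M;Y,S)\le n\overline C+o(n)$. Fano's inequality finishes the proof. ∎

### Appendix C. The coupling inequality

**Lemma 3.** *Let $X$ be any random vector in $\mathbb R^n$ with $E|X|^2<\infty$.*

*(a) For $p\ge4$, there is a coupling of $X$ with $W\sim\gamma$ such that*
$$
I(X;X+W)\le\frac n2\log\frac pe+\frac{E|X|^2}{2p}.
$$
*Each $W_i$ is a function of $X_1,\dots,X_i$ and of randomness independent of $X$.*

*(b) For $p>4$ and any law $\nu$ with $D(\nu\|\gamma)<\infty$, there is a coupling of $X$ with $W\sim\nu$ such that*
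$$
I(X;X+W)\le\frac n2\log2\pi p+\frac{E|X|^2}{2p}-h(\nu)+\frac{2(p-2)}{p-4}D(\nu\|\gamma).
$$

*Proof.*

**Step 1: three increments.** Let $\beta$ be a standard $n$-dimensional Brownian bridge on $[0,p]$, independent of $X$. Put $\xi_t=\frac tpX+\beta_t$, and split
$$
X=V+A+U,\qquad V=\xi_1,\quad A=\xi_{p-1}-\xi_1,\quad U=X-\xi_{p-1}.
$$
Any increment of $\xi$ of length $t$ has the law of $\xi_t$. Its second moment is $t^2E|X|^2/p^2+nt(1-t/p)$. Therefore
$$
E|V|^2+\frac{E|A|^2}{p-2}+E|U|^2=2n+\frac{E|X|^2}p. \tag{10}
$$

For $0<t<p$, let $\Delta(t)=D(P_{\xi_t}\|\gamma_t)$. This is finite because $\xi_t$ has a finite second moment and an independent Gaussian component. Define
$$
b=\frac{E[X-V\mid V]}{p-1}.
$$
Given $(X,V)$, the rest of the path is a bridge from $V$ to $X$. Hence $E[\xi_{t'}-\xi_t\mid V]=(t'-t)b$ for $1\le t\le t'\le p$. In particular, $E[U\mid V]=b$.

**Step 2: growth of the divergence.** Let $1<t<p$. Given $\xi_t$, the vector $V$ has law $\mathcal N(\xi_t/t,(1-1/t)I_n)$, exactly as for Brownian motion. So $\Delta(t)$ equals the divergence of the law of $(V,\xi_t-V)$ from $\gamma\otimes\gamma_{t-1}$.

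A law with mean $\mu$ has divergence at least $|\mu|^2/(2s)$ from $\gamma_s$. The chain rule then gives $\Delta(t)\ge\Delta(1)+\frac{t-1}2E|b|^2$. At $t=p-2$, this reads
$$
\Delta(p-2)\ge\Delta(1)+\frac{p-3}2E|b|^2. \tag{11}
$$

**Step 3: reveal $A$ to the receiver.** Let $W$ be generated from $V$ and independent randomness, with finite entropy and finite second moment. Put $\psi=V+W$, so that $X+W=A+U+\psi$. Then
$$
I(X;X+W)\le I(X;A)+h(U+\psi\mid A)-h(W\mid X,A).
$$
By data processing, $h(W\mid X,A)\ge h(W)-I(V;X,A)$. Comparison with $\gamma$ gives $h(U+\psi\mid A)\le\frac n2\log2\pi+\frac12E|U+\psi|^2$. Thus
$$
I(X;X+W)+h(W)\le I(X;A)+I(V;X,A)+\frac n2\log2\pi+\frac12E|U+\psi|^2. \tag{12}
$$

Given $X$, the vector $A$ is Gaussian with covariance $\frac{2(p-2)}pI_n$. Given $(X,A)$, the vector $V$ is Gaussian with covariance $\frac12I_n$. The unconditional entropies of $A$ and $V$ follow from
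$$
h(\xi_t)=\frac n2\log2\pi t+\frac{E|\xi_t|^2}{2t}-\Delta(t).
$$
Together, these give
$$
I(X;A)+I(V;X,A)=\frac n2\log p-n+\frac{E|V|^2}2+\frac{E|A|^2}{2(p-2)}-\Delta(1)-\Delta(p-2).
$$
Substitute this into (12) and use (10):
$$
I(X;X+W)+h(W)\le\frac n2\log2\pi p+\frac{E|X|^2}{2p}+\mathcal R, \tag{13}
$$
where
$$
\mathcal R=E\langle U,\psi\rangle+\tfrac12E|\psi|^2-\Delta(1)-\Delta(p-2).
$$

The vectors $U$ and $\psi$ are independent given $V$, so
$$
E\langle U,\psi\rangle=E\langle b,\psi\rangle\le\frac{p-3}2E|b|^2+\frac{E|\psi|^2}{2(p-3)}.
$$
By (11), the terms in $b$ cancel, leaving
$$
\mathcal R\le\kappa\,E|\psi|^2-2\Delta(1),\qquad\kappa=\frac{p-2}{2(p-3)}. \tag{14}
$$
For $p\ge4$ we have $\kappa\le1$, with strict inequality when $p>4$.

**Step 4: choose the noise.** For (a), take $W=-T(V)$, with $T$ as in T.1. Then $W\sim\gamma$ and $E|\psi|^2\le2\Delta(1)$, so $\mathcal R\le0$. Since $h(W)=\frac n2\log2\pi e$, inequality (13) is the claim. Causality holds because $V=X/p+\beta_1$ and $T_i$ uses only the first $i$ coordinates.

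For (b), T.1 provides a coupling of $\gamma$ and $\nu$ with mean-square distance at most $z^2=2D(\nu\|\gamma)$. Use it to draw $W\sim\nu$ from $-T(V)$. Put $y^2=2\Delta(1)$. The triangle inequality gives $E|\psi|^2\le(y+z)^2$. Maximizing over $y$,
$$
\mathcal R\le\kappa(y+z)^2-y^2\le\frac\kappa{1-\kappa}z^2=\frac{2(p-2)}{p-4}D(\nu\|\gamma).
$$
Substitution into (13) completes the proof. ∎

### Appendix D. A coupling for low power

**Lemma 4.** *Let $\lambda=1+\sqrt2$. Let $X$ be a random vector in $\mathbb R^n$ with $E|X|^2<\infty$, and let $S$ be any random vector. From $(X,S)$ and independent randomness, one can generate $W\sim\gamma$, independent of $S$, such that*
$$
I(X;X+W\mid S)\le\frac{E|X|^2}{2\lambda}+\lambda.
$$

*Proof.* Use the notation of T.2, and define
$$
\Psi(t)=\frac12\int_0^tm+\frac{m(t)}{2\lambda}.
$$
Choose $t_0$ with $\Psi(t_0)\le\inf\Psi+1$. Put $m_0=m(t_0)$ and $J(x)=\int_0^xm(t_0+r)\,dr$. The choice of $t_0$ gives $J'(x)+\lambda J(x)\ge m_0-2\lambda$ for almost every $x\ge0$. Hence
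$$
J(x)\ge(m_0-2\lambda)\int_0^xe^{-\lambda r}\,dr. \tag{15}
$$

Let $\ell=\lambda^{-1}\log\lambda$ and $\omega(x)=\lambda e^{-\lambda x}$. Then $\omega\ge1$ on $[0,\ell]$, and $\int_0^\ell\omega^2=\frac12(\lambda-\lambda^{-1})=1$. So
$$
W=-\int_0^\ell\omega(x)\,d\hat B_{t_0+x}
$$
has law $\gamma$ and is independent of $\mathcal F_{t_0}$. From the definition of $\hat B$,
$$
E\langle X-\hat X_{t_0},W\rangle=E\langle X,W\rangle=-\int_0^\ell\omega\,dJ.
$$

By T.2, $I(X;W\mid\mathcal F_{t_0})\le\frac12J(\ell)$. Comparison with a standard Gaussian centered at $\hat X_{t_0}$ gives
$$
h(X+W\mid\mathcal F_{t_0})-h(W)\le\frac{m_0}2-\int_0^\ell\omega\,dJ.
$$
Revealing $\mathcal F_{t_0}$ to the receiver, we obtain
$$
I(X;X+W\mid S)\le\frac12\int_0^{t_0}m+\frac{m_0}2-\int_0^\ell\left(\omega-\frac12\right)dJ.
$$

The weight $\omega-\frac12$ is positive and decreasing. Integration by parts and (15) show that the last integral is at least
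$$
(m_0-2\lambda)\int_0^\ell\left(\omega(x)-\frac12\right)e^{-\lambda x}\,dx=(m_0-2\lambda)\left(\frac12-\frac1{2\lambda}\right),
$$
where we used $\lambda^2=2\lambda+1$. Therefore
$$
I(X;X+W\mid S)\le\Psi(t_0)+\lambda-1\le\Psi(0)+\lambda\le\frac{E|X|^2}{2\lambda}+\lambda.\qquad∎
$$

## References

[1] N. S. Anzabi-Nezhad, G. A. Hodtani and M. Molavi Kakhki, "A new and more general capacity theorem for the Gaussian channel with two-sided input-noise dependent state information," arXiv:1507.04924, 2015.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, 1983.

[4] T. M. Cover and M. Chiang, "Duality between channel capacity and rate distortion with two-sided state information," *IEEE Trans. Inf. Theory*, 2002.

[5] M. Médard, "Capacity of correlated jamming channels," *Proc. Allerton Conf.*, 1997.

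[6] B. Hassibi and B. M. Hochwald, "How much training is needed in multiple-antenna wireless links?" *IEEE Trans. Inf. Theory*, 2003.

[7] A. S. Cohen and A. Lapidoth, "The Gaussian watermarking game," *IEEE Trans. Inf. Theory*, 2002.

[8] Y. Lomnitz and M. Feder, "Communication over individual channels," *IEEE Trans. Inf. Theory*, 2011.

[9] R. de Buda, "The upper error bound of a new near-optimal code," *IEEE Trans. Inf. Theory*, 1975.

[10] G. Poltyrev, "On coding without restrictions for the AWGN channel," *IEEE Trans. Inf. Theory*, 1994.

[11] H.-A. Loeliger, "Averaging bounds for lattices and linear codes," *IEEE Trans. Inf. Theory*, 1997.

[12] U. Erez and R. Zamir, "Achieving ½ log(1+SNR) on the AWGN channel with lattice encoding and decoding," *IEEE Trans. Inf. Theory*, 2004.

[13] R. Zamir, S. Shamai and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inf. Theory*, 2002.

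[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[15] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, 1970.

[16] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I, II*, 2nd ed., Springer, 2001.

[17] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[18] W. Yang, Y. Liang, S. Shamai and H. V. Poor, "State-dependent Gaussian multiple access channels: New outer bounds and capacity results," arXiv:1705.01640.

[19] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[20] C. Ling, L. Luzzi, J.-C. Belfiore and D. Stehlé, "Semantically secure lattice codes for the Gaussian wiretap channel," *IEEE Trans. Inf. Theory*, 2014.

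[21] L. Saloff-Coste, "Analysis on compact Lie groups of large dimension and on connected compact groups," *Colloq. Math.*, 2010.

[22] D. Dadush and O. Regev, "Towards strong reverse Minkowski-type inequalities for lattices," *Proc. IEEE FOCS*, 2016.

[23] O. Regev and N. Stephens-Davidowitz, "A reverse Minkowski theorem," *Ann. of Math.*, 2024.
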